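# Self-Dithering: Separating Adam from SGD and AMSGrad on a Binary Neuron with Redundant Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

It is unsettled why Adam trains binary networks better than SGD, and whether its moving second moment helps or harms. We prove separations for straight-through training of one binary neuron, without clipping of latent weights. The neuron has $d=Kr$ weights and Gaussian inputs of rank $r$, where $K\ge 50$ is fixed and $r$ is large. Take random input directions, absolute-loss regression with label noise, a target well inside the neuron's range, and a small positive weight decay. Then SGD, AMSGrad and BAMSProd have long-run average regret at least $K/6$. Adam with $\beta_1^2<\beta_2<1$ has at most $3\sqrt{\log K}$, from every initialization and at every constant learning rate. Clipping the gradient coordinates gives BAMSProd the same guarantee.

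Behind this is a dichotomy for odd, Lipschitz, coordinatewise update rules with geometrically fading memory and positive gain. A single number, the nonlinear distortion of the rule, decides which bound holds. We also give a problem with two channel scales on which Adam beats every tuning of SGD, with or without weight decay, by a factor $\Omega(K^{1/10})$ from the same uniform random initialization.

## 1. Introduction

Binary neural networks (BNNs) store one bit per weight, which makes inference cheap and training difficult. The usual remedy keeps a real latent weight behind each bit, evaluates the gradient at the bits, and applies it to the latent weights. This is the straight-through estimator (STE) [4, 7].

With the STE, Adam [14] is repeatedly found to beat SGD [1, 17], although the comparison often goes the other way at full precision [22]. J. Liu et al. [16] point out that there is no agreed explanation. They suggest that gradient clipping helps through the distortion it injects, and they regard Adam's moving second moment as a source of accumulated error. Their optimizer, BAMSProd, drops the clipping and makes the second moment settle.

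We show in a convex model that clipping and the moving second moment act through the same mechanism, and that it is useful. When inputs are redundant, gradients lie in a subspace. Latent weights confined to that subspace change sign in large coordinated groups, and the output overshoots. A coordinatewise nonlinearity converts part of the sampling noise into noise outside the subspace. This spreads the latent weights until few of them are near zero together. We call the effect *self-dithering*. Our contributions for this model are as follows.

- With weight decay, momentum methods whose diagonal preconditioner settles lose control of the output (Theorem 1). So do stationary rules with zero distortion (Theorem 2).
- Every stationary rule with positive gain and positive distortion reaches the error of rounding only $r$ of the $d$ weights. From zero initialization this takes $O(r)$ steps (Theorem 4). Adam and clipped SGD are such rules.
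- With two channel scales, every method that moves within the span of the gradients fails from a uniform random initialization, however it is tuned. Adam does better by a factor that grows with $K$ (Theorems 3 and 5).

## 2. Background

Li et al. [15] bound the error of BinaryConnect on convex losses by a floor that grows with the number of weights. Bai et al. [2] identify BinaryConnect with dual averaging, which is the origin of our potential function. Recent work studies the high-dimensional dynamics [12], stability [25] and limits [26] of straight-through SGD. Empirical accounts of optimizer choice point to inertia [11], and to weights that receive too little gradient to flip [17, 23]. Theorems 3 and 5 give a rigorous instance of the latter account.

At full precision, Adam's moving average causes non-convergence on convex examples [10, 20]. This motivated AMSGrad [20], AdaBound [18] and BAMSProd. Jin et al. [13] prove an advantage of Adam in tail bounds. We know of no earlier theorem in which the moving second moment lowers the long-run error caused by binarizing weights.

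Several of our tools are classical. Span arguments for comparing optimizers appear in [22], and dither goes back to Roberts [21]. Splitting a nonlinearity of Gaussian inputs into a linear part and uncorrelated noise is due to Bussgang [6] and is standard for random features [19]. Xiao et al. [24] describe how the sign nonlinearity reshapes gradient noise. The principle that only $r$ variables need remain fractional comes from linear-algebraic rounding [3]. Our small-ball estimate uses Esseen's method [9].

## 3. The Convergence Analysis

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms. The functions $\operatorname{sign}$ and $\operatorname{clip}_b(x)=\max(-b,\min(b,x))$ act coordinatewise, with $\operatorname{sign}0=1$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

**Preliminaries.** Let $U\in\mathbb R^{r\times d}$, $d\ge r$, have unit columns $u_i$. An input is $x=U^\top\xi$ with $\xi\sim N(0,I_r)$. The neuron outputs
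$$\langle x,w\rangle/\sqrt r=\langle\xi,\hat y(w)\rangle,\qquad \hat y(w)=Uw/\sqrt r .$$
We assume, for a fixed $\Gamma$, that
$$\|U\|^2\le\Gamma,\qquad \max_i\sum_{j\ne i}|\langle u_i,u_j\rangle|^3\le\tfrac12. \tag{1}$$
This implies $d\le\Gamma r$. Two quantities describe the geometry:
$$\varrho(U)=\min_{\|v\|=1}\frac{\|U^\top v\|_1}{\sqrt r},\qquad 
\Delta(U)=\max_{\|c\|_\infty\le1,\ \|c\|_1\le r}\frac{\|Uc\|}{\sqrt r}.$$
The first is the inradius of the neuron's range $\hat y([-1,1]^d)$. The second bounds the effect of rounding any $r$ weights to their signs. For $d=Kr$ random columns and large $K$, we have $\varrho=\Omega(K)$ and $\Delta=O(\sqrt{\log K})$.

**Problem Setup.** The loss is $f(w)=F(\hat y(w))$. At step $t=0,1,\dots$ the learner holds latent weights $\theta_t$, uses $w_t=\operatorname{sign}\theta_t$, and receives $g_t$ from one of two oracles.

- **(R) Single-sample regression.** A fresh input $x$ has label $\langle\xi,y\rangle-\sigma\nu$, where $\nu\sim N(0,1)$ and $\sigma>0$ is fixed. Then $g_t$ is $x$ times the sign of the output minus the label. The expected absolute loss corresponds to $F(v)=\sqrt{2/\pi}\,(\|v-y\|^2+\sigma^2)^{1/2}$.
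- **(N) Gaussian gradient noise.** Here $F$ is any convex function whose gradient is bounded by $G$ and $G$-Lipschitz on the ball of radius $\Gamma$. The oracle returns $g_t=U^\top(\nabla F(\hat y(w_t))+\xi_t)$ with fresh $\xi_t\sim N(0,I_r)$.

In both cases $g_t$ has conditional mean $\sqrt r\,\nabla f(w_t)$. We measure regret at the binary weights:
$$R_T=\sum_{t<T}\big(\mathbb E f(w_t)-f^*\big),\qquad f^*=\min_{[-1,1]^d}f .$$

A *stationary rule* with learning rate $\eta>0$ and weight decay $\lambda\in[0,1)$ is the update
$$\theta_{t+1}=(1-\lambda)\theta_t-\eta a_t,\qquad a_{t,i}=A(g_{t,i},g_{t-1,i},\dots,g_{0,i},0,\dots), \tag{2}$$
where $A$ is odd and, for some $C_A$ and $q\in(0,1)$,
$$|A(x)-A(x')|\le C_A\sum_{k\ge0}q^k|x_k-x'_k|. \tag{3}$$
Let $(N_t)_{t\in\mathbb Z}$ be independent standard normals and put $\mathsf z_t=A(N_t,N_{t-1},\dots)$. Define the *gain* $J$ and the *distortion* $D\ge0$ by
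$$J=\sum_{k\ge0}\mathbb E[\mathsf z_0N_{-k}],\qquad 
\mathbb E\Big(\sum_{t=1}^{\ell}(\mathsf z_t-JN_t)\Big)^2=D\ell+O(1). \tag{4}$$
Both exist, because (3) makes the summands of $J$ and the covariances of $\mathsf z_t-JN_t$ decay geometrically. We always assume $J>0$.

**Main Problem.** All gradients lie in the range of $U^\top$. At full precision it costs nothing to stay there, since $f$ ignores the orthogonal complement. For binary weights it is costly. If $w=\operatorname{sign}(U^\top\alpha)$ with $\alpha\neq0$, then
$$\|\hat y(w)\|\ge\frac{\langle Uw,\alpha\rangle}{\sqrt r\,\|\alpha\|}=\frac{\|U^\top\alpha\|_1}{\sqrt r\,\|\alpha\|}\ge\varrho(U). \tag{5}$$
Such weights cannot approximate a target well inside the range. We call this *collapse*. A random initialization supplies a component outside the subspace, but weight decay erases it.

**Theorem 1.** *Under either oracle, let $\theta_0$ be arbitrary, $\lambda\in(0,1)$, $\beta_1\in[0,1)$, $m_{-1}=0$, and*
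$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad \theta_{t+1}=(1-\lambda)\theta_t-P_tm_t .$$
*Suppose that $P_t$ is positive diagonal, is computed from $g_0,\dots,g_t$, and satisfies $P_t^{-1}P_{t-1}\to I$ almost surely. Then $\Pr(\|\hat y(w_t)\|\ge\varrho(U))\to1$.*

The hypothesis holds for SGD with momentum and for AMSGrad, with constant or polynomially decaying learning rates. It also holds for AdaBound and BAMSProd, whose range bounds we take to converge to a common positive limit. Among stationary rules, zero distortion has the same effect.

**Theorem 2.** *Assume (1), take either oracle, and fix $\gamma>0$ and a stationary rule with $D=0$. If $\lambda=\gamma/r$, then for all $\theta_0$ and $\eta$,*
$$\liminf_{t\to\infty}\mathbb E\|\hat y(w_t)\|\ge\varrho(U)-o(1)\qquad(r\to\infty).$$
*If $A$ is linear and $\|\theta_0\|_1=o(\eta r^{3/2})$, the bound holds at every $t\ge r$, for every $\lambda\in[0,\gamma/r]$.*

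These theorems leave SGD one option: no weight decay, and steps that are small relative to a random initialization. Unequal channel scales remove this option.

In the *two-scale problem*, $d=Kr$, $4$ divides $r$, and the $u_i$ are independent and uniform on the sphere. A fixed set $B$ of $r/4$ channels has scale $s_i=s:=K^{3/5}$, and the other channels have $s_i=1$. With $S=\operatorname{diag}(s_i)$, the input is $SU^\top\xi$, so $\hat y(w)=USw/\sqrt r$. The oracle is (R), with $\sigma=1$ and $\|y\|\le\sqrt K$. The entries of $\theta_0$ are independent and uniform on $[-1,1]$, independently of $U$.

**Theorem 3.** *For $K$ large enough and then $r$ large enough, the following holds in the two-scale problem with probability at least $0.9$ over $(U,\theta_0)$. For all $c>0$ and $\alpha\in\mathbb R^r$,*
$$f\big(\operatorname{sign}(c\,\theta_0+SU^\top\alpha)\big)-f^*\ge K^{3/5}/10 .$$

This covers every iterate of SGD, for all schedules of learning rate, momentum and weight decay $\lambda_t<1$. It also covers Muon and Shampoo, whose updates to a neuron stay in the span of its inputs. All proofs are in the appendix.

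## 4. A Self-Dithering Strategy for Binary Weights

Each failure above comes from confinement to an affine subspace of dimension $r$. Our main result is that positive distortion removes this confinement, with no added noise and no random initialization.

**Theorem 4.** *Fix a stationary rule with $D>0$, the constants $\Gamma$ and $\sigma$ or $G$, and $\varepsilon>0$. There are $\gamma,C,r_0>0$ with the following property. Let $r\ge r_0$, let $U$ satisfy (1), and take either oracle. For all $\eta>0$, $\lambda\in[0,\gamma/r]$, $\theta_0\in\mathbb R^d$ and*
$$T\ge C\Big(r+\frac{\|\theta_0\|_1}{\eta\sqrt r}\Big),$$
*the update (2) satisfies*
$$\frac{R_T}{T}\le\Delta(U)\cdot\frac1T\sum_{t<T}\mathbb E\big\|\nabla F(\hat y(w_t))\big\|+\varepsilon .$$

Under (R), the right side is at most $\sqrt{2/\pi}\,\Delta(U)+\varepsilon$. Under (N), with $F(v)=\frac12\|v-y\|^2$ and $y$ in the neuron's range, it gives $R_T/T\le2\Delta(U)^2+2\varepsilon$.

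Section 5 shows that Adam and gradient clipping both have $D>0$. BAMSProd can therefore be repaired by restoring the clipping step.

> **Algorithm 1: BAMSProd with clipped gradients**
>
> **Input:** $\theta_0$; $\eta,b>0$; $\lambda,\beta_1,\beta_2\in[0,1)$; deterministic bounds $0<c_l(t)\le c_u(t)$ with common limit $c_*\in(0,\infty)$.
>
> **Initialize** $m=v=\hat v=0$. **For** $t=0,1,\dots$:
> 1. Obtain $g_t$ at $\operatorname{sign}\theta_t$ and set $\hat g=\operatorname{clip}_b(g_t)$.
> 2. Set $m\leftarrow\beta_1m+(1-\beta_1)\hat g$, $\ v\leftarrow\beta_2v+(1-\beta_2)\hat g^2$, $\ \hat v\leftarrow\max(\hat v,v)$.
> 3. Project $\hat v$ coordinatewise onto $[c_l(t),c_u(t)]$ to obtain $\tilde v$.
> 4. Set $\theta_{t+1}=(1-\lambda)\theta_t-\eta\, m/\sqrt{\tilde v}$.

**Corollary 4.** *Fix an integer $K\ge50$ and $\sigma\in(0,1]$. Let $U$ have $Kr$ independent uniform unit columns, and use oracle (R). For each optimizer below there is $\gamma>0$ such that, with probability tending to one over $U$ as $r\to\infty$, the stated bound holds for all $\|y\|\le K/4$, all $\theta_0$ and all constant $\eta>0$.*

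1. *Adam as in (6), Algorithm 1, and stationary rules with $D>0$ satisfy $\limsup_T R_T/T\le3\sqrt{\log K}$ for $\lambda\in[0,\gamma/r]$.*
2. *SGD with momentum, AMSGrad, AdaBound and BAMSProd satisfy $\liminf_T R_T/T\ge K/6$ for $\lambda\in(0,1)$. Stationary rules with $D=0$ satisfy this for $\lambda=\gamma/r$.*

When $\|y\|\le\sqrt K$, independent random signs have regret $O(\sqrt K)$ per step. For large $K$, the optimizers in the second group then end up worse than an untrained neuron.

## 5. Case Studies

### 5.1 Analysis of Hyperparameters

**Momentum.** For $A(x)=(1-\beta_1)\sum_k\beta_1^kx_k$ we have $J=1$ and $D=0$.

**Clipping.** Replace $x_k$ by $\operatorname{clip}_b(x_k)$ in this rule. Momentum changes a partial sum only by boundary terms that are bounded in $L^2$. Hence
$$J=\Pr(|N_0|\le b)>0,\qquad D=\mathbb E\big(\operatorname{clip}_bN_0-JN_0\big)^2>0.$$

**Adam.** Fix $\beta_1\ge0$, $\beta_1^2<\beta_2<1$ and $\varepsilon_0>0$, and let
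$$A(x)=\frac{(1-\beta_1)\sum_k\beta_1^kx_k}{\sqrt{v(x)}+\varepsilon_0},\qquad v(x)=(1-\beta_2)\sum_k\beta_2^kx_k^2. \tag{6}$$
Cauchy–Schwarz bounds $|A|$ independently of $\varepsilon_0$. Also $|\sqrt{v(x)}-\sqrt{v(x')}|\le\sum_k\beta_2^{k/2}|x_k-x_k'|$. Together these give (3) with $q=\sqrt{\beta_2}$.

Put $v_t=v(N_t,N_{t-1},\dots)$ and
$$W_t=(1-\beta_1)\sum_{k\ge0}\frac{\beta_1^k}{\sqrt{v_{t+k}}+\varepsilon_0}.$$
Exchanging sums gives $\sum_{t=1}^\ell\mathsf z_t=\sum_{t=1}^\ell N_tW_t$, up to terms bounded in $L^2$. The $W_t$ depend only on the magnitudes of the normals, which are independent of their signs. Therefore
$$J=\mathbb E[N_0^2W_0]>0,\qquad D=\mathbb E\big[N_0^2(W_0-J)^2\big]>0.$$
The last inequality is strict because $W_0$ is strictly decreasing in $|N_0|$. Thus Adam's distortion measures the fluctuation of its effective learning rate, which AMSGrad and BAMSProd suppress.

### 5.2 Channels of Unequal Scale

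On a channel of scale $s_i\ge1$, Adam acts on the rescaled gradient as rule (6) with $\varepsilon_0/s_i$ in place of $\varepsilon_0$. Its gain $J_i$ increases with $s_i$. The gain is also bounded, since $v_k\ge(1-\beta_2)\beta_2^kN_0^2$ and $\beta_1^2<\beta_2$. So all gains lie between two positive constants that do not depend on the scales. Small channels can then fit the target before most large channels move.

**Theorem 5.** *Fix Adam as in (6). There is $C$ such that, for every large enough $K$, there are $c_K,C_K>0$ with the following property. In the two-scale problem, take $\lambda=0$, $\eta=c_K/\sqrt r$ and $T=\lceil C_Kr\rceil$. Then $R_T/T\le C\sqrt K$, with probability tending to one over $(U,\theta_0)$ as $r\to\infty$.*

By Theorem 3, Adam's average excess loss is smaller than that of every point SGD can reach, by a factor $\Omega(K^{1/10})$.

## 6. Qualitative Analysis

The proof separates two effects of a nonlinearity. A typical gradient coordinate has signal $O(r^{-1/2})$ and noise of order one. The mean update is therefore linear to leading order, and the bias behind Adam's convex counterexamples is negligible. The noise keeps Hermite components of degree at least three. By (1), their covariance has full rank, although the gradients have rank at most $r$. After $O(r)$ steps, no motion within the gradient subspace can bring many more than $r$ latent weights near zero.

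The results concern one neuron with Gaussian inputs and unclipped latent weights. We prove nothing for jointly trained deep networks and report no experiments. The constants in Theorem 4 depend on the rule and on $\Gamma$, and they are large. With equal scales, no weight decay and a sufficiently wide random initialization, we claim no failure of SGD. Theorem 3 does not cover AMSGrad or initializations adapted to the channel scales. Our setting also differs from that of the regret bound in [16], which is stated for latent iterates without weight decay.

## 7. Conclusion

For a binary neuron with redundant inputs, the component of the latent weights outside the gradient span controls the quantization error. Optimizers whose preconditioner settles lose this component under weight decay. Adam and gradient clipping regenerate it from sampling noise. For stationary rules in the setting of Corollary 4, with weight decay $\gamma/r$ and small $\gamma$, positive distortion is necessary and sufficient to avoid collapse.

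## Appendix

We use standard Gaussian concentration, symmetrization, contraction and Sauer's lemma [5], and the bounds on extreme singular values of Gaussian matrices [8].

### A. Conventions and the Oracle

For stationary rules we divide $\theta$ by $\eta$, so $\eta=1$. To cover Theorem 5, we let channel $i$ have a scale $s_i$ and a rule $A_i$ from a fixed finite list. Then $g_t$ denotes the gradient with entry $i$ divided by $s_i$, and $J=\operatorname{diag}(J_i)$. In Theorems 1, 2 and 4, $S=I$.

Constants $c,C$ depend only on $\Gamma,G,\sigma$, the scales and the rules. We assume $\lambda\le\gamma/r$ for a fixed $\gamma$. Terms $o(\cdot)$ refer to $r\to\infty$ and are uniform in $U,F,\theta_0,\lambda$ and $t$. For a random vector $X\in\mathbb R^d$, put
$$[X]_k=\Big(\frac1d\sum_i\mathbb E|X_i|^k\Big)^{1/k}.$$

Let $\omega_t=(\xi_t,\nu_t)$, $t\in\mathbb Z$, be independent standard Gaussian vectors in $\mathbb R^{r+1}$. Put $\mathcal F_t=\sigma(\omega_j:j<t)$ and
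$$\zeta_t=U^\top\xi_t,\qquad p(w)=U^\top\nabla F(\hat y(w)),\qquad p_t=p(w_t).$$
We can realize the process as $g_t=\mathcal G(\omega_t,w_t)$ so that the following hold for fixed $w,w'$.

- **(O1)** The law $\pi_p$ of $\mathcal G_i(\omega,w)$ depends only on its mean $p=p_i(w)$. Its density is at most $1$, equals $\varphi$ at $p=0$, and has $p$-derivative $x\varphi(x)$ there.
- **(O2)** $\mathbb E(\mathcal G_i(\omega,w)-\zeta_i)^2\le4p_i(w)^2$, and $\|p(w)\|\le C$.
- **(O3)** $\mathbb E\|\mathcal G(\omega,w)-\mathcal G(\omega,w')\|\le C\|w-w'\|/\sqrt r$.

For (N), take $\mathcal G=\zeta+p(w)$.

For (R), let $\mathbf n$ be the unit vector along $(\hat y(w)-y,\sigma)$, and let $\mathbf n'$ consist of its first $r$ entries. Both $\omega\operatorname{sign}\langle\omega,\mathbf n\rangle$ and $\omega+2\max(0,-\langle\omega,\mathbf n\rangle)\mathbf n$ have the standard Gaussian law conditioned on the same half-space. So we may take
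$$\mathcal G=\zeta+2\max(0,-\langle\omega,\mathbf n\rangle)\,U^\top\mathbf n'.$$
With $\varpi=\langle u_i,\mathbf n'\rangle=\sqrt{\pi/2}\,p_i$, entry $i$ has density $2\varphi(x)\Phi(\varpi x/\sqrt{1-\varpi^2})$. This gives (O1), and the display gives (O2). Property (O3) holds because $\mathbf n$ is a $(2/\sigma)$-Lipschitz function of $\hat y(w)$.

Let $z_{t,i}=A_i(\zeta_{t,i},\zeta_{t-1,i},\dots)$ be the response to pure noise. By (3) and (O2),
$$[a_t]_2\le C,\qquad [a_t-z_t]_2\le C(r^{-1/2}+q^t). \tag{7}$$

### B. The Response to Pure Noise

Let $z_t^{(k)}$ be $z_t$ computed from the last $k$ noise vectors, with older arguments set to zero. Put $\chi_{t,k}=z_t^{(k+1)}-z_t^{(k)}$, so that $z_t=\sum_{k\ge0}\chi_{t,k}$. The vector $\chi_{t,k}$ is centered by oddness, depends only on $\xi_{t-k},\dots,\xi_t$, and has $[\chi_{t,k}]_2\le Cq^k$.

Cut a window $t-n\le j<t$ into blocks of length $\ell$, where $\ell$ divides $n$. For each block, let $Y$ be the sum of the noise responses when the memory is reset at the start of the block. Let $Z$ be the sum of these $n/\ell$ vectors. They are independent, identically distributed and symmetric, and $Z$ is independent of $\mathcal F_{t-n}$.

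**Lemma 1.**

1. *For deterministic weights $c$, $[\sum_jc_jz_j]_2\le C\|c\|$.*
2. *For $c_j=(1-\lambda)^{t-1-j}$ on the window, $[\sum_jc_jz_j-Z]_2\le C\sqrt n(\ell^{-1/2}+\lambda n)$.*
3. *For all $\tau\in\mathbb R^d$, $\mathbb E\langle\tau,Y\rangle^4\le C\ell^2\|\tau\|^4$. For large $\ell$, $\operatorname{Var}Y_i\ge c\ell$.*
4. *For large $\ell$, if $\tau$ is supported on channels sharing a rule with $D>0$, then $\operatorname{Var}\langle\tau,Y\rangle\ge D\ell\|\tau\|^2/4$.*

*Proof.* The vectors $\chi_{j,k}$ and $\chi_{j',k}$ are independent when $|j-j'|>k$. Hence
$$\Big[\sum_jc_j\chi_{j,k}\Big]_2\le C\sqrt{2k+1}\,q^k\|c\|.$$
Summing over $k$ gives part 1. In $\sum_jz_j-Z$, the term $\chi_{j,k}$ occurs only for $j$ among the first $k$ steps of a block, so at most $kn/\ell$ times. The same estimate bounds this difference by $C\sqrt{n/\ell}$. Applying part 1 to the weights $1-c_j\in[0,\lambda n]$ completes part 2.

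Write $Y_i=\Sigma_i(\langle u_i,\xi_1\rangle,\dots,\langle u_i,\xi_\ell\rangle)$. By (3), the partial derivatives of $\Sigma_i$ are bounded by $C$. The gradient of $\langle\tau,Y\rangle$ in each $\xi_j$ therefore has norm at most $C\|U\|\|\tau\|$. Gaussian concentration gives the fourth-moment bound.

Fix a rule, and let $\kappa_k$ be the squared $L^2$ norm of the degree-$k$ Hermite component of its function $\Sigma$. Only odd $k$ occur. The degree-one component of $\sum_{t=1}^\ell(\mathsf z_t-JN_t)$ has norm $O(1)$, because its coefficients are geometrically small away from the ends of the block. By (4) and part 2,
$$\sqrt{\kappa_1}=J\sqrt\ell+O(1),\qquad \Big(\sum_{k\ge3}\kappa_k\Big)^{1/2}=\sqrt{D\ell}+O(1).$$
The first identity finishes part 3. For channels sharing the rule,
$$\operatorname{Cov}(Y_i,Y_j)=\sum_k\kappa_k\langle u_i,u_j\rangle^k.$$
The matrix for $k=1$ is positive semidefinite. For $k\ge3$, the matrix $(\langle u_i,u_j\rangle^k)_{ij}$ is at least $I/2$, by (1) and Gershgorin's theorem. This proves part 4. ∎

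### C. The Mean Update Is Linear

**Lemma 2.** *If $h=o(\sqrt r)$ and $t\ge r$, the expected number of $i$ with $|\theta_{t,i}|\le h$ is $o(r)$.*

*Proof.* Choose integers $\ell\to\infty$ with $h=o(\ell)$ and $\ell=o(\sqrt r)$, and put $n=\ell^2$. By (7) and Lemma 1,
$$\theta_t=(1-\lambda)^n\theta_{t-n}-Z+\mathrm{err},\qquad [\mathrm{err}]_1\le C(\sqrt\ell+\lambda\ell^3+\ell^2/\sqrt r)=o(\ell).$$
Each $Z_i$ is a sum of $\ell$ independent copies of $Y_i$. By Lemma 1(3) and the Berry–Esseen theorem, it lies in any given interval of length $o(\ell)$ with probability $o(1)$. Condition on $\theta_{t-n}$ and apply Markov's inequality to $\mathrm{err}$. ∎

**Lemma 3.** *Let $k_*=\lceil\log r/\log(1/q)\rceil$. For $t\ge2r$,*
$$a_t=z_t+Jp_t+M_t+e_t,\qquad [M_t]_2\le Cr^{-1/2},\qquad [e_t]_1=o(r^{-1/2}),$$
*where $M_t$ is $\mathcal F_{t+1}$-measurable and $\mathbb E[M_t\mid\mathcal F_{t-k_*+1}]=0$.*

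*Proof.* Put $t'=t-k_*+1$. If $t'\le j\le t$ and $w_{j,i}\ne w_{t',i}$, then
$$(1-\lambda)^{k_*}|\theta_{t',i}|\le\sum_{k=t'}^{t}|a_{k,i}|.$$
The right side has mean $O(\log r)$ on average over $i$. Lemma 2 with $h=r^{1/4}$ therefore gives $\mathbb E\|w_j-w_{t'}\|^2=o(r)$.

Freeze the weights by setting $\bar g_j=\mathcal G(\omega_j,w_{t'})$ and $\bar a_i=A_i(\bar g_{t,i},\dots,\bar g_{t',i},0,\dots)$. By (O3), (3) and $q^{k_*}\le1/r$, each of
$$[a_t-\bar a]_1,\qquad[p_t-p_{t'}]_1,\qquad[z_t-z_t^{(k_*)}]_1$$
is $o(r^{-1/2})$. Define
$$M_t=\bar a-z_t^{(k_*)}-\mathbb E[\bar a\mid\mathcal F_{t'}].$$
It has conditional mean zero, and $[M_t]_2\le[\bar a-z_t^{(k_*)}]_2\le Cr^{-1/2}$ by (O2).

It remains to compute $\mathbb E[\bar a\mid\mathcal F_{t'}]$. Let $\mu_i(p)$ be the mean of $A_i$ on independent inputs of law $\pi_p$. Then $\mathbb E[\bar a_i\mid\mathcal F_{t'}]=\mu_i(p_{t',i})+O(1/r)$. By (O2), $|\mu_i(p)|\le C|p|$.

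Replacing all inputs after the first $k$ by standard normals changes $\mu_i(p)$ by at most $Cq^k|p|$. For the modified mean we may differentiate the $k$ explicit densities under the integral. By (O1), its derivative at zero is the sum of the first $k$ terms of the series for $J_i$. Letting $k\to\infty$ gives $\mu_i'(0)=J_i$. So for every $\delta>0$ there is $C_\delta$ with
$$|\mu_i(p)-J_ip|\le\delta|p|+C_\delta p^2.$$
Since $\|p_{t'}\|\le C$, the average of this error over $i$ is at most $C\delta r^{-1/2}+CC_\delta/r$. It is therefore $o(r^{-1/2})$. ∎

The vectors $M_j$ and $M_{j'}$ are orthogonal in $L^2$ when $|j-j'|\ge k_*$. Hence, for deterministic weights $c_j\in[0,1]$ on times $j\ge2r$ with $\sum_jc_j=O(r)$,
$$\Big[\sum_jc_j(M_j+e_j)\Big]_1\le O(\sqrt{\log r})+o(\sqrt r)=o(\sqrt r). \tag{8}$$

### D. Few Latent Weights Are Near Zero

In this section $h=H\sqrt r$ for a constant $H\ge1$.

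**Lemma 4.** *Let $\mathcal I$ be a set of channels sharing a rule with $D>0$, and put $Q_t=\#\{i\in\mathcal I:|\theta_{t,i}|\le h\}$. For each $\delta\in(0,1)$ there are $L,H_0$ with the following property. For every $H\ge H_0$, every small enough $\gamma>0$ and all large $r$,*
$$\mathbb E(Q_t-r)_+\le4\delta r\qquad\text{for all }t\ge t_1:=\lceil(2+2LH^2)r\rceil.$$

*Proof.* Take a large constant $\ell$ and a multiple $n$ of $\ell$ in $[Lh^2,2Lh^2]$. Put $\theta'=(1-\lambda)^n\theta_{t-n}$. By Lemmas 1 and 3 and (8), there is a random $\alpha\in\mathbb R^r$ such that, for $i\in\mathcal I$,
$$\theta_{t,i}=\theta'_i-Z_i-\langle u_i,\alpha\rangle+\mathrm{err}_i,\qquad 
[\mathrm{err}]_1\le Ch\sqrt L(\ell^{-1/2}+\lambda n)+o(h). \tag{9}$$
The vector $\alpha$ depends on $Z$, so we control all $\alpha$ at once.

The bounds $1-x^2/2\le\cos x\le1-x^2/2+x^4/24$ and Lemma 1(3,4) show that
$$|\mathbb E e^{\mathrm i\langle\tau,Z\rangle}|\le e^{-cn\|\tau\|^2}\qquad\text{if }\operatorname{supp}\tau\subseteq\mathcal I,\ \|\tau\|\le c/\sqrt\ell, \tag{10}$$
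with $c$ independent of $\ell$.

Condition on $\theta'$. Fix $\mathcal S\subseteq\mathcal I$ with $|\mathcal S|\ge(1+\delta)r$, and let $\Pi$ be the orthogonal projection onto the vectors in $\ker U$ that are supported on $\mathcal S$. Its rank lies between $\delta r$ and $d$. If some $\alpha$ satisfies $|\theta_i'-Z_i-\langle u_i,\alpha\rangle|\le2h$ for all $i\in\mathcal S$, then $\|\Pi(\theta'-Z)\|\le2h\sqrt d$. With $\tau\sim N(0,h^{-2}\Pi)$, this event has probability at most
$$
\begin{aligned}
e^{2d}\,\mathbb E e^{-\|\Pi(\theta'-Z)\|^2/(2h^2)}
&\le e^{2d}\,\mathbb E_\tau\big|\mathbb E_Z e^{\mathrm i\langle\tau,Z\rangle}\big|\\
&\le e^{2d}\Big((1+2cL)^{-\delta r/2}+2^{d/2}e^{-c^2H^2r/(4\ell)}\Big).
\end{aligned}
$$
The first term comes from (10). The second is the chi-square tail bound for $\|\tau\|>c/\sqrt\ell$.

There are at most $2^d\le2^{\Gamma r}$ sets $\mathcal S$. We choose the constants in the following order.

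1. Choose $L$ so that the first term, summed over $\mathcal S$, is at most $e^{-r}$.
2. Choose $\ell$ large enough for Lemma 1 and so that $C\Gamma\sqrt{L/\ell}\le\delta$, with $C$ as in (9).
3. Choose $H_0$ so that the second term, summed over $\mathcal S$, is at most $e^{-r}$ for $H\ge H_0$.
4. Given $H$, choose $\gamma$ so that $C\Gamma\sqrt L\cdot2\gamma LH^2\le\delta$.

Outside an event of probability $2e^{-r}$, we then have
$$Q_t\le(1+\delta)r+\#\{i:|\mathrm{err}_i|>h\}.$$
By (9) and Markov's inequality, the last count has mean at most $2\delta r+o(r)$. ∎

Next fix a comparator $w^\circ\in[-1,1]^d$. Let $\psi(x)=(x^2+h^2)/(2h)$ for $|x|\le h$, and $\psi(x)=|x|$ otherwise. Put
$$V(\theta)=\sum_i\frac{s_i}{J_i}\big(\psi(\theta_i)-w_i^\circ\theta_i\big)\ge0,\qquad \tilde w_t=\operatorname{clip}_1(\theta_t/h),\qquad F'_t=\nabla F(\hat y(w_t)).$$

**Lemma 5.** *For $t\ge2r$,*
$$
\begin{aligned}
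\mathbb E f(w_t)-f(w^\circ)\le{}&\frac{\mathbb EV(\theta_t)-\mathbb EV(\theta_{t+1})}{\sqrt r}+\mathbb E\big[\|F_t'\|\,\|\hat y(w_t-\tilde w_t)\|\big]\\
&+C(H^{-1}+\lambda rH)+o(1).
\end{aligned}
$$

*Proof.* Convexity and $V\ge0$ give $V((1-\lambda)\theta)\le V(\theta)+C\lambda dh$. Replacing $\theta$ by $(1-\lambda)\theta$ changes each entry of $\nabla V$ by at most $C\lambda$. Since $V$ is $(C/h)$-smooth, (7) yields
$$\mathbb E\langle\nabla V(\theta_t),a_t\rangle\le\mathbb EV(\theta_t)-\mathbb EV(\theta_{t+1})+Cd(\lambda h+1/h). \tag{11}$$
For large $r$ we have $\lambda\le1/h$, and so $[\nabla V(\theta_t)-\nabla V(\theta_{t-k})]_2\le Ck/h$. Here $\theta_j=\theta_0$ for $j<0$.

Insert Lemma 3 into (11). The vector $\chi_{t,k}$ is centered and independent of $\theta_{t-k}$, so
$$|\mathbb E\langle\nabla V(\theta_t),z_t\rangle|\le Cd\sum_kq^kk/h\le Cd/h.$$
In the same way, $M_t$ contributes at most $Cdk_*/(h\sqrt r)=o(\sqrt r)$. The entries of $\nabla V$ are bounded, so $e_t$ also contributes $o(\sqrt r)$. The remaining term is
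$$\langle\nabla V(\theta_t),Jp_t\rangle=\sqrt r\,\langle F_t',\hat y(\tilde w_t-w^\circ)\rangle.$$
Divide by $\sqrt r$ and use the convexity bound $f(w_t)-f(w^\circ)\le\langle F_t',\hat y(w_t-w^\circ)\rangle$. ∎

We also record a consequence of (7) and Lemma 1(1):
$$[\theta_t-(1-\lambda)^t\theta_0]_1\le C(\sqrt t+t/\sqrt r). \tag{12}$$

### E. Random Input Directions

**Lemma 6.** *Let $U$ have $Kr$ independent uniform unit columns, with $K\ge50$ fixed. With probability tending to one, (1) holds with $\Gamma=2K$, and*
$$\varrho(U)\ge K/2,\qquad \Delta(U)\le2+\sqrt{2\log(2eK)}\le3\sqrt{\log K}.$$
*Moreover, for a fixed set $B$ of $r/4$ columns, the singular values of $U_B$ lie in $[2/5,2]$.*

*Proof.* Obtain $U$ by normalizing the columns of a standard Gaussian matrix $\mathbf X$. With probability tending to one, all column norms are $(1+o(1))\sqrt r$. The bounds on $\|U\|$ and $U_B$ follow from [8]. The sum of cubes in (1) is at most $\|U\|^2\max_{i\ne j}|\langle u_i,u_j\rangle|=o(1)$.

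The maximum defining $\Delta$ is attained among at most $(2eK)^r$ vectors $c$, each with $r$ entries $\pm1$ and the rest zero. For each of them, $\|\mathbf Xc\|/\sqrt r$ is distributed as the norm of a standard Gaussian vector in $\mathbb R^r$. A union bound gives $\Delta\le1+\sqrt{2\log(2eK)}+o(1)$.

Symmetrization and contraction give
$$\mathbb E\sup_{\|v\|=1}\big(\sqrt{2/\pi}\,d-\|\mathbf X^\top v\|_1\big)\le2\sqrt{dr}.$$
The supremum is a $\sqrt d$-Lipschitz function of $\mathbf X$. Hence $\varrho\ge\sqrt{2/\pi}\,K-2\sqrt K-o(1)\ge K/2$. ∎

### F. Proofs of the Main Results

**Proof of Theorem 1.** Put $\vartheta_t=P_{t-1}^{-1}\theta_t$ and $\Lambda_t=P_t^{-1}P_{t-1}$. Then $w_t=\operatorname{sign}\vartheta_t$ and
$$\vartheta_{t+1}=(1-\lambda)\Lambda_t\vartheta_t-m_t.$$
Define $\bar\vartheta_0=0$ and $\bar\vartheta_{t+1}=(1-\lambda)\bar\vartheta_t-m_t$. These vectors lie in the range of $U^\top$, and $\sup_t\mathbb E\|\bar\vartheta_t\|<\infty$.

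Fix $0<\delta\le\lambda/2$. On the event that $\|\Lambda_j-I\|\le\delta$ for all $j\ge t_0$,
$$\|\vartheta_t-\bar\vartheta_t\|\le(1-\lambda/2)^{t-t_0}\|\vartheta_{t_0}-\bar\vartheta_{t_0}\|+\delta\sum_{j=t_0}^{t-1}(1-\lambda/2)^{t-1-j}\|\bar\vartheta_j\|.$$
The event has probability tending to one as $t_0\to\infty$, and the sum has bounded mean. Since $\delta$ is arbitrary, $\vartheta_t-\bar\vartheta_t\to0$ in probability.

By (O1), each $\bar\vartheta_{t,i}$ has conditional density at most $1/(1-\beta_1)$ given $\mathcal F_{t-1}$. So with probability tending to one, $\bar\vartheta_t\ne0$ and $w_t=\operatorname{sign}\bar\vartheta_t$. Now apply (5). ∎

The hypothesis on $P_t$ is immediate for SGD, AdaBound and BAMSProd. For AMSGrad, fix a coordinate. Under (R) the magnitudes $|g_{t,i}|$ are those of independent standard normals, and under (N) they differ from such magnitudes by $O(1)$. On normal inputs, $\sqrt{v_t}$ is $\sqrt{1-\beta_2}$-Lipschitz with bounded mean, and $v_t\ge(1-\beta_2)N_t^2$. Gaussian concentration and the Borel–Cantelli lemmas give $\max_{j\le t}v_j\sim2(1-\beta_2)\log t$ almost surely. Consecutive ratios therefore tend to one.

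**Proof of Theorem 2.** Put $c_j=(1-\lambda)^{t-1-j}$. By Lemma 3,
$$\theta_t=(1-\lambda)^{t-2r}\theta_{2r}-\sum_{j=2r}^{t-1}c_j\big(J(\zeta_j+p_j)+(z_j-J\zeta_j)+M_j+e_j\big).$$
The terms $\zeta_j+p_j$ lie in the range of $U^\top$. Since $D=0$, sums of $z_j-J\zeta_j$ over intervals are bounded in $[\cdot]_2$, by (4). Summation by parts gives the same bound with the monotone weights $c_j$. Also $\sum_jc_j\le r/\gamma$, so (8) applies. For all large $t$ we obtain
$$\theta_t=U^\top\alpha+\mathrm{err},\qquad[\mathrm{err}]_1=o(\sqrt r).$$
In the linear case this holds for every $t$, with $\mathrm{err}=(1-\lambda)^t\theta_0$.

Choose $h=o(\sqrt r)$ with $[\mathrm{err}]_1=o(h)$. Let $k$ be the number of $i$ with $w_{t,i}\langle u_i,\alpha\rangle\le0$. Each such $i$ has $|\theta_{t,i}|\le h$ or $|\mathrm{err}_i|>h$, so $\mathbb Ek=o(r)$ by Lemma 2. The computation in (5), with Cauchy–Schwarz on these $k$ indices, gives
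$$\|\hat y(w_t)\|\ge\varrho(U)-2\sqrt{\Gamma k/r}.$$
This also holds if $\alpha=0$, since then $k=d$ and the right side is negative. Take expectations. ∎

**Proof of Theorem 3.** By rescaling, take $c=1$. Let $w(\alpha)$ be the sign vector, and split $\hat y(w(\alpha))=y_B(\alpha)+y_0(\alpha)$ into the contributions of $B$ and of its complement.

For fixed $\alpha\neq0$ and $i\notin B$, rotational symmetry gives
$$\mathbb E[u_iw_i(\alpha)]=\frac{\alpha}{\|\alpha\|^2}\,\mathbb E\big[|\langle u_i,\alpha\rangle|\min(1,|\langle u_i,\alpha\rangle|)\big].$$
Hence $\mathbb Ey_0(\alpha)=\kappa(\alpha)\alpha$ with $0\le\kappa(\alpha)\le K/\sqrt r$. This is also true at $\alpha=0$.

The sets $\{(u,\theta):\theta+\langle u,\alpha\rangle\ge0\}$ have VC dimension at most $r$. So there are at most $(eK)^r$ patterns $w(\alpha)$ outside $B$. Symmetrization with Gaussian multipliers, followed by Gaussian concentration and a union bound over patterns, gives
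$$\mathbb E\sup_\alpha\|y_0(\alpha)-\kappa(\alpha)\alpha\|\le\frac C{\sqrt r}\Big(\sqrt d+\mathbb E\|U\|\sqrt{r\log(eK)}\Big)\le C'\sqrt{K\log K},$$
with absolute constants. For large $K$, the supremum is at most $s/100$ with probability at least $0.95$.

For $i\in B$ we have $sw_i(\alpha)\langle u_i,\alpha\rangle\ge-|\theta_{0,i}|\ge-1$, so $\langle y_B(\alpha),\alpha\rangle\ge-\sqrt r/4$. Lemma 6 gives $\|y_B(\alpha)\|\ge s/5$. Therefore
$$\|y_B(\alpha)+\kappa(\alpha)\alpha\|^2\ge s^2/25-K/2.$$
Since $\|y\|\le\sqrt K$ and $f^*\le f(0)\le\sqrt{K+1}$, the excess loss is at least
$$\sqrt{2/\pi}\,\Big(\sqrt{s^2/25-K/2}-s/100-\sqrt K\Big)-\sqrt{K+1}.$$
This exceeds $s/10$ for large $K$. ∎

**Proof of Theorem 4.** Let $w^\circ$ minimize $f$ on the cube, and let $\mathcal I$ contain all channels. The vector $w_t-\tilde w_t$ has entries in $[-1,1]$, and at most $Q_t$ of them are nonzero. Thus
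$$\|\hat y(w_t-\tilde w_t)\|\le\Delta(U)\big(1+(Q_t-r)_+/r\big).$$
We have $\Delta(U)\le\sqrt\Gamma$ and $\|F_t'\|\le C$. So for $t\ge t_1$, Lemmas 4 and 5 give
$$\mathbb Ef(w_t)-f^*\le\frac{\mathbb EV(\theta_t)-\mathbb EV(\theta_{t+1})}{\sqrt r}+\Delta(U)\,\mathbb E\|F_t'\|+C(\delta+H^{-1}+\gamma H)+o(1).$$
Choose $\delta$, then $H$, then $\gamma$, then $r_0$, so that Lemma 4 applies and the last two terms total at most $\varepsilon/2$.

With these constants fixed, $t_1=O(r)$, so the first $t_1$ steps contribute $O(r)$ to the regret. By (12), $\mathbb EV(\theta_{t_1})=O(\|\theta_0\|_1+r^{3/2})$. Sum over $t_1\le t<T$ and use $V\ge0$. The remaining contribution to $R_T$ is $O(r+\|\theta_0\|_1/\sqrt r)$, which is at most $\varepsilon T/2$ for the stated $T$. Undoing the rescaling by $\eta$ finishes the proof. ∎

**Proof of Corollary 4.** Work on the event of Lemma 6. Since $\|y\|\le\varrho(U)$, the target lies in the neuron's range, and $f^*=\sqrt{2/\pi}\,\sigma$. Theorem 4 with $\varepsilon=1/2$ gives part 1 for stationary rules, including Adam.

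Algorithm 1 differs from the clipped momentum rule multiplied by $c_*^{-1/2}$ by at most $b|\tilde v^{-1/2}-c_*^{-1/2}|$ in each coordinate. After a deterministic time $t_0$, this is at most $1/r$. From then on (7) still holds, and the difference can be included in $e_t$ in Lemma 3. Lemmas 2–5 thus hold with their starting times increased by $t_0$. Since $\mathbb E\|\theta_{t_0+t_1}\|_1<\infty$, the proof of Theorem 4 gives the same limit superior.

For part 2, Theorems 1 and 2 give $\liminf_t\mathbb E\|\hat y(w_t)\|\ge K/2-o(1)$. Therefore
$$\liminf_t\big(\mathbb Ef(w_t)-f^*\big)\ge\sqrt{2/\pi}\,\big(K/4-1-o(1)\big)\ge K/6.\qquad∎$$

**Proof of Theorem 5.** In this proof $C$ does not depend on $K$, while constants in $O_K(\cdot)$ may. Neither depends on $H$. Put
$$\kappa=K^{-3/10},\qquad h=H\sqrt r,\qquad\Omega=H^3\sqrt r,\qquad\eta=1/\Omega,\qquad T=\lceil\kappa H^3r\rceil,$$
where $H$ will be large in terms of $K$. After rescaling, $\theta_0$ is uniform on $[-\Omega,\Omega]^d$. Each statement about $(U,\theta_0)$ below holds with probability tending to one.

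*The comparator.* Let $I$ consist of the $\lceil8s\rceil r$ channels outside $B$ with the smallest $|\theta_{0,i}|$. On $I$ we have $|\theta_{0,i}|\le Cs\Omega/K$. The set $I$ is independent of $U$, so Lemma 6 gives $\varrho(U_I)\ge4s$.

The channels in $B$ contribute at most $s$ in norm to $\hat y(w_0)$. Those outside $B\cup I$ contribute at most $2\sqrt K$, because the squared norm of their contribution has mean at most $K$ and variance $O_K(1/r)$. Since $s+3\sqrt K\le4s$, there is $w^\circ\in[-1,1]^d$ with $\hat y(w^\circ)=y$ that agrees with $w_0$ outside $I$. The gain bounds of Section 5.2 then give
$$V(\theta_0)\le Cs^2r\Omega/K+O_K(Hr^{3/2}).$$

*Small channels.* Apply Lemma 4 to the complement of $B$ with $\delta=1/4$, so that $t_1=O_K(H^2r)$. For $t\ge t_1$, these channels contribute at most $2\Delta(U)\le6\sqrt{\log K}$ to $\mathbb E\|\hat y(w_t-\tilde w_t)\|$. By (12),
$$\mathbb EV(\theta_{t_1})\le V(\theta_0)+O_K(H^2r^{3/2}).$$

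*Large channels.* For $t\le T$ and $i\in B$, Lemma 1(1), Lemma 3, (7) and (8) give
$$\theta_{t,i}=\theta_{0,i}-J_i\Big\langle u_i,\sum_{j<t}F_j'\Big\rangle+\mathrm{err}_i,\qquad[\mathrm{err}]_1=O_K(H^{3/2}\sqrt r).$$
Since $\|U_B\|\le2$ and $\|F_j'\|\le1$, the middle term has Euclidean norm at most $CT\le C\kappa\Omega\sqrt r$ on $B$.

Put $h'=\kappa^{2/3}\Omega$, which exceeds $h$ for large $H$. If $|\theta_{t,i}|\le h$, then $|\theta_{0,i}|\le3h'$, or the middle term exceeds $h'$ in magnitude, or $|\mathrm{err}_i|>h'$. Each of the first two cases occurs for at most $C\kappa^{2/3}r$ indices in $B$. The third occurs for $O_K(H^{-3/2}r)$ indices in expectation. For large $H$, the channels in $B$ therefore contribute at most $Cs\kappa^{1/3}$ to $\mathbb E\|\hat y(w_t-\tilde w_t)\|$.

Now sum Lemma 5 over $t_1\le t<T$, and bound each earlier step by $O_K(1)$. Since $T\sqrt r\ge\kappa\Omega r$,
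$$\frac{R_T}T\le C\Big(\frac{s^2}{K\kappa}+s\kappa^{1/3}+\sqrt{\log K}\Big)+O_K(1/H)+o(1).$$
The first two terms in the bracket both equal $\sqrt K$. Taking $H$ large proves the theorem. ∎
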